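# ADMISSIBILITY, MINIMAXITY AND LIMIT OF RISKS RATIO UNDER A NON-QUADRATIC BALANCED LOSS FUNCTION: A NONLINEAR VERSION OF BROWN'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a $p$-variate normal distribution with known variance is estimated under a balanced loss that combines squared error with the $q$-th power, $1<q<2$, of the distance to a target estimator. Put $r=q/(q-1)$. For estimators and targets at bounded distance from the observation, we show that Brown's recurrence criterion is replaced by a nonlinear one. The target is admissible if and only if it is generalized Bayes with an $r$-parabolic marginal density. For other estimators we give a necessary condition and a sufficient condition, which coincide under a regularity assumption. When the target is the maximum likelihood estimator, it is inadmissible exactly for $p>r$, and proper Bayes minimax estimators exist exactly for $p>r^2$. For this target, explicit admissible minimax estimators attain the best possible limit of the risks ratio as $p$ tends to infinity.

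*Key words and phrases.* Admissibility, balanced loss function, generalized Bayes estimator, minimaxity, nonlinear parabolicity, risk ratio.

2020 *Mathematics Subject Classification.* Primary: 62C15. Secondary: 62C20, 31C45.

## 1. Introduction

Stein [18] discovered that, under quadratic loss, the maximum likelihood estimator (MLE) $X$ of the mean of $N_p(\theta,I_p)$ is admissible only for $p\le2$. James and Stein [12] and Baranchik [1] gave explicit improvements. Strawderman [19] constructed proper Bayes minimax estimators for $p\geq5$, and showed in [20] that no spherically symmetric ones exist for $p=3,4$. Brown [3] determined which estimators cannot be improved. An estimator with $\delta(x)-x$ bounded is admissible if and only if it is generalized Bayes and the diffusion with energy $\int\|\nabla u\|^2m\,dx$ is recurrent, where $m$ is the marginal density. Recently, Roshka [16] used geometric criteria for this quadratic energy to decide cases left open by Brown's radial tests.

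Casella and Hwang [6] proved that the risks ratio of the James-Stein estimator to the MLE tends to $c/(1+c)$ when $\|\theta\|^2/p\to c$. Hamdaoui, Benkhaled and Terbeche [9] considered Zellner's [22] balanced loss $\omega\|\delta-\delta_0\|^2+(1-\omega)\|\delta-\theta\|^2$, with target $\delta_0=X$ and unknown variance. They obtained a minimax James-Stein estimator whose risks ratio tends to $(\omega+c)/(1+c)$ as the dimension and the sample size grow.

For this quadratic balanced loss, every risk comparison reduces to one under ordinary quadratic loss; see Dey et al. [7] and Jafari Jozani et al. [11]. Other balanced losses admit no such reduction. Marchand and Strawderman [13] and Hobbad et al. [10] gave sufficient conditions for dominating $X$ under $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$. They assume $0<\rho'(0)<\infty$, so their goodness-of-fit term is quadratic near zero, and powers below two are excluded. To our knowledge, no admissibility criterion is known for a non-quadratic balanced loss.

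Here we keep squared error as the measure of precision and measure goodness of fit by $\|\delta-\delta_0\|^q$, with $1<q<2$. The variance is known, except in Theorem 4.1 (ii). Our main result, Theorem 3.1, concerns estimators and targets at bounded distance from $X$. It shows that Brown's energy has to be replaced by

$$\int_{\mathbb R^p}\Big(\|\delta-\delta_0\|^{2-q}\,\|\nabla u\|^2+\|\nabla u\|^{r}\Big)m\,dx,\qquad r=\frac q{q-1}. \tag{1.1}$$

The resulting criterion is necessary and sufficient under a regularity assumption, which cannot be omitted in general. The assumption holds automatically when $\delta$ is the target. It also holds when the target is $X$ and the prior is a scale mixture of normals. For the target $X$, the thresholds $p>2$ of Stein and $p>4$ of Strawderman become $p>r$ and $p>r^2$. The second threshold is proved over all proper priors, symmetric or not.

The proof follows Brown's general plan, which rests on the conditions of Blyth [2] and Stein [17]. Our use of two independent posterior draws is in the spirit of Eaton [8]. The notion of $r$-parabolicity comes from nonlinear potential theory (Troyanov [21]), and energies with two powers like (1.1) occur in Zhikov [23] and Pinchover et al. [14]. Critical dimensions other than three were obtained by Brown [4] by a different mechanism, namely parameter-dependent weights in the loss.

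Section 2 fixes the notation and Section 3 proves the admissibility criterion. Section 4 deals with minimaxity and Section 5 with limits of risks ratios. Four technical lemmas are proved in the Appendix.

## 2. Preliminaries

Let $X\sim N_p(\theta,I_p)$, and let $\varphi$ be the density of $N_p(0,I_p)$. Throughout, $0<\omega<1$, $1<q<2$ and $r=q/(q-1)>2$. For a target estimator $\delta_0$, the loss and the risk are

$$L_\omega(\delta,\theta)=\omega p^{1-q/2}\|\delta-\delta_0\|^q+(1-\omega)\|\delta-\theta\|^2,\qquad R_\omega(\delta,\theta)=E_\theta L_\omega(\delta,\theta). \tag{2.1}$$

The factor $p^{1-q/2}$ gives both terms the same order in $p$ and matters only in Section 5. We put

$$\kappa=\frac{q\,\omega\, p^{1-q/2}}{2(1-\omega)}.$$

The loss is strictly convex, so randomized estimators are not needed. Estimators that agree almost everywhere are identified. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

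A *prior* is a nonzero measure $\pi$ whose marginal $m_\pi(x)=\int\varphi(x-\theta)\,\pi(d\theta)$ is everywhere finite. The function $\log m_\pi(x)+\|x\|^2/2$ is convex. Writing $E^x$ for posterior expectation, we have $E^x\theta=x+\nabla\log m_\pi(x)$.

To an estimator $\delta$ we attach the functions

$$g=\delta-\delta_0,\qquad w=\|g\|^{2-q},\qquad b(x)=\delta(x)-x+\kappa\|g(x)\|^{q-2}g(x),$$

where $\|0\|^{q-2}0=0$. Differentiating the posterior expected loss shows that $\delta$ is generalized Bayes with respect to $\pi$ if and only if

$$b=\nabla\log m_\pi. \tag{2.2}$$

In that case $\delta$ determines $m_\pi$ up to a constant factor.

We say that $\delta$ has *bounded shift* if $\delta(x)-x$ is bounded. Suppose that $\delta$ and $\delta_0$ have bounded shift. Then $w$ is bounded and $K=\sup\|b\|<\infty$. Define

$$D_x(h)=\frac\kappa q\Big(\|g(x)+h\|^q-\|g(x)\|^q-q\|g(x)\|^{q-2}\langle g(x),h\rangle\Big)+\frac{\|h\|^2}2,$$

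$$H(x,\xi)=w(x)\|\xi\|^2+\|\xi\|^r.$$

Expanding the loss of a competitor $\delta+h$ gives

$$\Delta(\theta,h):=\frac{R_\omega(\delta+h,\theta)-R_\omega(\delta,\theta)}{2(1-\omega)}=E_\theta\big[\langle h(X),X+b(X)-\theta\rangle+D_X(h(X))\big]. \tag{2.3}$$

If $\nu$ is a finite prior and $\sup_\theta E_\theta\|h(X)\|^2<\infty$, Fubini's theorem yields

$$\int\Delta(\theta,h)\,\nu(d\theta)=\int\big[D_x(h)-\langle h,\xi_\nu\rangle\big]m_\nu\,dx,\qquad \xi_\nu=\nabla\log m_\nu-b. \tag{2.4}$$

**Definition 2.1.** The pair $(m,w)$ is *parabolic* if there are compactly supported Lipschitz functions $u_j:\mathbb R^p\to[0,1]$, with $u_j=1$ on $\{\|x\|\le j\}$, such that

$$\int\big(w\|\nabla u_j\|^2+\|\nabla u_j\|^r\big)m\,dx\to0.$$

If $(m,0)$ is parabolic, $m$ is called *$r$-parabolic*.

**Definition 2.2.** Let $\overline w(x)=\int w(x+z)e^{-\|z\|^2/8}dz$. A generalized Bayes estimator with marginal $m$ is *regular* if $\overline w\le Cw+\zeta$ for some $C$ and some function $\zeta\ge0$ with $\int\zeta^{r/(r-2)}m\,dx<\infty$.

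**Lemma 2.1.** *If $m=m_\pi$ and $\|\nabla\log m\|\le K$, then $m(y)\le e^{K\|x-y\|}m(x)$ for all $x,y$, and*

$$\sup_xE^xe^{\|\theta-x\|^2/3}<\infty.$$

*Proof.* The first assertion is immediate. It gives

$$E^xe^{\langle z,\theta-x\rangle}=e^{\|z\|^2/2}\,\frac{m(x+z)}{m(x)}\le e^{\|z\|^2/2+K\|z\|}.$$

Integrate this inequality over $z\sim N_p(0,\frac23I_p)$. □

Finally, for $0<\lambda\le1$, the function $e^{-\lambda\|x\|^2/2}$ is, up to a factor depending only on $p$, the marginal of the measure $\lambda^{-p/2}N_p(0,\frac{1-\lambda}\lambda I_p)$. To compute mixtures of these functions we use, for $k,t>0$ and $0\le\alpha<1$,

$$\int_\alpha^1\lambda^{k/2-1}e^{-\lambda t^2/2}d\lambda=2^{k/2}\,\Gamma(k/2)\,t^{-k}\,\mathbb P(\alpha t^2\le\chi^2_k\le t^2). \tag{2.5}$$

## 3. Admissibility

### 3.1. The criterion

**Theorem 3.1.** *Let $\delta$ and $\delta_0$ have bounded shift. Under the loss (2.1):*

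(i) *if $\delta$ is admissible, then it is generalized Bayes, and $(m,w)$ is parabolic for its marginal $m$;*

(ii) *if $\delta$ is generalized Bayes with marginal $m$ and $(m,\overline w)$ is parabolic, then $\delta$ is admissible;*

(iii) *if $\delta$ is generalized Bayes and regular, then it is admissible if and only if $(m,w)$ is parabolic.*

*Proof.* (i) By Lemma 6.2 there are finitely supported priors $\nu_j$, with $\nu_j(\{0\})=1$, such that $\int\Delta(\theta,h)\,\nu_j(d\theta)\ge-1/j$ for every bounded $h$. Write $m_j=m_{\nu_j}$ and $\xi_j=\xi_{\nu_j}$. Choosing $h$ in (2.4) as in Lemma 6.1 (b), we get $\int\min\{H(x,\xi_j),1\}\,m_j\,dx\le C/j$. Lemma 6.3 then gives

$$\int H(x,\xi_j)\,m_j\,dx\le C/j. \tag{3.1}$$

Since $m_j\ge\varphi$, it follows that $\nabla\log m_j\to b$ in $L^r$ on every ball.

Dividing $\nu_j$ by $m_j(0)\ge\varphi(0)$ leaves $\xi_j$ unchanged and preserves (3.1), so we may assume $m_j(0)=1$. By (6.2), the gradients $\nabla\log m_j$ are bounded on every ball, uniformly in $j$. Along a subsequence, $\log m_j$ therefore converges locally uniformly to a function $\log m$ with weak gradient $b$.

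Each $e^{\|x\|^2/2}m_j(x)$ is the moment generating function of a probability measure. By the continuity theorem for such functions, $e^{\|x\|^2/2}m(x)$ is the moment generating function of a probability measure $Q$. Hence $m$ is the marginal of a multiple of $e^{\|\theta\|^2/2}Q(d\theta)$. By (2.2), $\delta$ is generalized Bayes.

Put $v_j=m_j/m$. Then $v_j\to1$ locally uniformly and $\nabla v_j=v_j\xi_j$ almost everywhere. Each $v_j$ vanishes at infinity, because $m_j$ has Gaussian decay while $m(x)\ge e^{-K\|x\|}$. The functions

$$u_j=\min\{1,(4v_j-1)^+\}$$

are thus compactly supported, Lipschitz, and equal to 1 on balls whose radii tend to infinity. Where $\nabla u_j\ne0$ we have $m\le4m_j$ and $\|\nabla u_j\|\le2\|\xi_j\|$. Consequently

$$\int H(x,\nabla u_j)\,m\,dx\le2^{r+2}\int H(x,\xi_j)\,m_j\,dx\to0,$$

and a subsequence satisfies Definition 2.1.

(ii) Let $m=m_\pi$, and let $u:\mathbb R^p\to[0,1]$ be compactly supported and Lipschitz. Let $v(\theta)$ be the average of $u$ over the unit ball centred at $\theta$. Consider the finite measure $\nu=v^r\pi$, assumed nonzero. We claim that

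$$\int H(x,\xi_\nu)\,m_\nu\,dx\le C\int\big(\overline w\|\nabla u\|^2+\|\nabla u\|^r\big)m\,dx, \tag{3.2}$$

with $C$ independent of $u$.

Fix $x$, and let $\theta,\theta'$ be independent draws from the posterior under $\pi$. Put

$$U=E^xv(\theta)^r,\qquad Y=|v(\theta)-v(\theta')|\,\|\theta-\theta'\|.$$

Then $m_\nu=Um$. The vector $\xi_\nu$ is the difference of the posterior means under $\nu$ and $\pi$, so

$$U\xi_\nu=\tfrac12E^x\big[(v(\theta)^r-v(\theta')^r)(\theta-\theta')\big],\qquad U\|\xi_\nu\|\le rE^x\big[v(\theta)^{r-1}Y\big].$$

Let $s\in\{2,r\}$ and $s'=s/(s-1)$. Since $(r-1)s'\ge r$ and $0\le v\le1$, Hölder's inequality gives $U\|\xi_\nu\|\le rU^{1/s'}(E^xY^s)^{1/s}$. Equivalently,

$$U\|\xi_\nu\|^s\le r^sE^xY^s. \tag{3.3}$$

Let $T=\max\{\|\theta-x\|,\|\theta'-x\|\}$. The segment from $\theta$ to $\theta'$ lies within distance $T$ of $x$, and $\nabla v$ is an average of $\nabla u$ over a unit ball. Therefore

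$$Y^s\le CT^{2s}\int_{\|y-x\|\le T+1}\|\nabla u(y)\|^sdy\le CT^{2s}e^{(T+1)^2/4}\int\|\nabla u(y)\|^se^{-\|x-y\|^2/4}dy.$$

By Lemma 2.1, the posterior expectation of $T^{2s}e^{(T+1)^2/4}$ is bounded in $x$. Using (3.3) for both values of $s$, we obtain

$$H(x,\xi_\nu)\,m_\nu(x)\le Cm(x)\int\big(w(x)\|\nabla u(y)\|^2+\|\nabla u(y)\|^r\big)e^{-\|x-y\|^2/4}dy.$$

Lemma 2.1 also gives $m(x)e^{-\|x-y\|^2/4}\le Cm(y)e^{-\|x-y\|^2/8}$. Integration in $x$ proves (3.2).

Suppose now that $\Delta(\theta,h)\le0$ for all $\theta$. Then $E_\theta\|h\|^2$ is bounded. From (2.4), Lemma 6.1 (a) and $D_x(h)\ge\|h\|^2/2$, we get

$$\int\|h\|^2m_\nu\,dx\le C\int H(x,\xi_\nu)\,m_\nu\,dx.$$

Take for $u$ the functions $u_j$ given by the parabolicity of $(m,\overline w)$. The right side tends to zero by (3.2), and the corresponding marginals $m_\nu$ tend to $m$ pointwise. By Fatou's lemma, $h=0$ almost everywhere.

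(iii) Necessity is part (i). Conversely, let $u_j$ be as in Definition 2.1 for $(m,w)$. Young's inequality gives

$$\zeta\|\nabla u_j\|^2\le\|\nabla u_j\|^r+\zeta^{r/(r-2)}\,\mathbb I_{\|x\|\ge j}.$$

Hence $(m,\overline w)$ is parabolic, and (ii) applies. □

For $\delta=\delta_0$ we have $w=\overline w=0$, so regularity is automatic.

**Corollary 3.1.** *A target $\delta_0$ with bounded shift is admissible under the loss (2.1) if and only if $\delta_0(x)=x+\nabla\log m_\pi(x)$ for a prior $\pi$ whose marginal is $r$-parabolic.*

This condition does not involve $\omega$. With $r$ replaced by 2, it is Brown's criterion.

### 3.2. Regular estimators

**Proposition 3.1.** *Let $\delta$ and $\delta_0$ have bounded shift, and let $\delta$ be generalized Bayes with marginal $m$. Then $\delta$ is regular in each of the following cases:*

(a) *$\|g(y)\|\le C\|g(x)\|$ whenever $\|x\|$ is large and $\|x-y\|\le1$;*

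(b) *$\delta_0=X$ and $m(x)=\int_{[0,1]}e^{-\lambda\|x\|^2/2}G(d\lambda)$ for some measure $G$.*

*Proof.* It suffices to show that, for large $\|x\|$ and $\|y-x\|\le\|x\|/2$,

$$w(y)\le Ce^{C\|x-y\|}w(x)+Ce^{-(K+1)\|x\|}. \tag{3.4}$$

Indeed, the remaining $y$ contribute at most $Ce^{-\|x\|^2/64}$ to $\overline w(x)$. Since $m(x)\le Ce^{K\|x\|}$, we may then take $\zeta=Ce^{-(K+1)\|x\|}$.

In case (a), (3.4) follows by iterating the hypothesis along the segment from $x$ to $y$.

In case (b), $\|b\|=\kappa\|g\|^{q-1}+\|g\|$ and $g$ is bounded, so

$$c_0\|b\|^{r-2}\le w\le C\|b\|^{r-2}. \tag{3.5}$$

Split the integral $\|\nabla m(y)\|=\|y\|\int\lambda e^{-\lambda\|y\|^2/2}G(d\lambda)$ at $\lambda=A/\|x\|$. For smaller $\lambda$ we have $e^{-\lambda\|y\|^2/2}\le e^{A\|x-y\|}e^{-\lambda\|x\|^2/2}$. For larger $\lambda$ we have $e^{-\lambda\|y\|^2/2}\le e^{-A\|x\|/8}$. Dividing by $m(y)$ and using Lemma 2.1, we get

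$$\|b(y)\|\le2e^{(A+K)\|x-y\|}\|b(x)\|+2\|x\|e^{(2K-A/8)\|x\|}.$$

For $A$ large, this and (3.5) give (3.4). □

### 3.3. An integral test

**Proposition 3.2.** *Let $m>0$ be continuous and let $w\ge0$ be bounded and measurable, both depending only on $t=\|x\|$. Put $M(t)=t^{p-1}m(t)$. Then $(m,w)$ is parabolic if and only if*

$$\int_1^\infty\frac{dt}{M(t)w(t)+M(t)^{q-1}}=\infty. \tag{3.6}$$

*Proof.* Let $f$ be the integrand and put $\tau=Mwf\in[0,1]$. Since $(q-1)(r-1)=1$, we have $Mf^{r-1}=(1-\tau)^{r-1}$.

Assume (3.6). Let $u=1$ for $t\le j$ and $u=(1-\varepsilon\int_j^tf)^+$ for $t\ge j$. Then $u$ has compact support and

$$\int M\big(w|u'|^2+|u'|^r\big)dt\le(\varepsilon+\varepsilon^{r-1})\int|u'|\,dt=\varepsilon+\varepsilon^{r-1}.$$

Taking $\varepsilon=1/j$ proves parabolicity.

If the integral converges, choose $\varepsilon>0$ with $\varepsilon\int_1^\infty f\le1/2$. Let $u$ be a test function as in Definition 2.1, and let $u'$ be its derivative along a ray. Since $\int_1^\infty|u'|\ge1$, the set where $|u'|>\varepsilon f$ contributes at least $1/2$ to this integral. On that set,

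$$M\big(w|u'|^2+|u'|^r\big)\ge\big(\varepsilon\tau+\varepsilon^{r-1}(1-\tau)^{r-1}\big)|u'|\ge c_0|u'|.$$

Integrating over all rays bounds the energy of $u$ away from zero. □

*Remark* 3.1. Regularity cannot be omitted from Theorem 3.1 (iii). Let $p=3$ and $q\le3/2$. Let $\eta\ge0$ be continuous and 1-periodic, with mean 1, and zero on $[1/2,1]$. For a unit vector $e$ and $A>0$, put

$$g(x)=e\,\mathbb I_{\eta(A\|x\|^2)>0},\qquad\delta(x)=x-\kappa g(x),\qquad\delta_0=\delta-g.$$

Then $b=0$, so $\delta$ is generalized Bayes with $m=1$. The integrand in (3.6) is at least $1/t$ where $\eta(At^2)=0$, so $(m,w)$ is parabolic.

Now take $h(x)=-\varepsilon\,\eta(A\|x\|^2)\,x/(1+\|x\|^2)$ in (2.3). If $\eta$ is replaced by 1, Stein's identity bounds the linear term by $-c_0\varepsilon/(1+\|\theta\|^2)$. The field $(\eta(A\|x\|^2)-1)x$ is the gradient of a function bounded by $C/A$. One integration by parts therefore bounds the error of this replacement by $C\varepsilon/(A(1+\|\theta\|^2))$. Since $w=1$ where $h\neq0$, (6.1) gives $D_x(h)\le C\|h\|^2$. Thus

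$$\Delta(\theta,h)\le\frac{\varepsilon\,(-c_0+C/A+C\varepsilon)}{1+\|\theta\|^2}.$$

This is negative for large $A$ and small $\varepsilon$, so $\delta$ is inadmissible.

## 4. Minimaxity

From now on the target is $\delta_0=X$, whose risk is $(1-\omega)p$. It is minimax, because it is minimax under quadratic loss and $L_\omega\ge(1-\omega)\|\delta-\theta\|^2$.

### 4.1. The maximum likelihood estimator

**Theorem 4.1.** (i) *Under the loss (2.1) with target $X$, the MLE is admissible if and only if $p\le r$. In that case it is the only minimax estimator.*

(ii) *Let $X\sim N_p(\theta,\sigma^2I_p)$ with $\sigma$ unknown, and let $S^2\sim\sigma^2\chi^2_n$, $n\ge1$, be observed independently of $X$. Divide both distances in (2.1) by $\sigma$. Then the MLE is again admissible if and only if $p\le r$.*

*Proof.* (i) Here $m=1$ and $w=0$. Condition (3.6) becomes $(p-1)(q-1)\le1$, that is, $p\le r$. Uniqueness follows from the strict convexity of the loss.

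(ii) Let $p\le r$, and let $\delta(X,S)$ be at least as good as $X$. Fix $\sigma=1$ and average $\delta$ over $S$. Part (i) and strict convexity give $\delta=X$ almost everywhere.

Let $p>r$. Consider $X+h$, where $h=-\varepsilon V^rX$ and $V=S/(S^2+\|X\|^2)^{1/2}$. By scale equivariance we may take $\sigma=1$. We have

$$\operatorname{div}_xh\le-\varepsilon(p-r)V^r,\qquad\|h\|^q\le\varepsilon^qS^qV^r,\qquad\|h\|^2\le\varepsilon^2S^2V^r.$$

Moreover, $V(1+\|X\|^2)^{1/2}$ lies between $\min\{1,S\}$ and $\max\{1,S\}$. By Stein's identity and independence, the risk difference is at most

$$(C\varepsilon^q+C\varepsilon^2-c_0\varepsilon)\,E_\theta(1+\|X\|^2)^{-r/2},$$

which is negative for small $\varepsilon$. □

### 4.2. Bayes minimax estimators

We return to known variance. The next result shows that minimaxity forces the marginal to have heavy tails. It assumes neither symmetry nor bounded shift.

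**Proposition 4.1.** *Let $p>r$, and let a generalized Bayes estimator with marginal $m$ be minimax. Then, for $R\ge2$, the average of $m$ over the sphere $\|x\|=R$ is at least $c_0R^{-q(p-r)}$.*

*Proof.* Write the estimator as $X+h(X)$. Its risk is bounded, hence so is $E_\theta\|h\|^2$. By (2.2),

$$\|\nabla\log m\|=\kappa\|h\|^{q-1}+\|h\|. \tag{4.1}$$

Let $s_p$ be the area of the unit sphere, and let $\mu$ be the marginal given by Lemma 6.4. Apply (2.4) with $\delta=X$. Minimaxity gives

$$\frac\kappa q\int\|h\|^q\mu\,dx\le\int\|h\|\,\|\nabla\log\mu\|\,\mu\,dx.$$

By Hölder's inequality and (6.4),

$$\kappa\Big(\int\|h\|^q\mu\,dx\Big)^{1/r}\le q(p-r)(s_p\log R+C)^{1/r}. \tag{4.2}$$

A second application of Hölder's inequality, with (6.5), yields

$$\int_{1\le\|x\|\le R}\kappa\|h\|^{q-1}\|x\|^{1-p}dx\le q(p-r)(s_p\log R+C). \tag{4.3}$$

To treat the second term of (4.1), let $A_k=\{2^{k-1}\le\|x\|\le2^k\}$ for $k\ge1$. Inequality (4.2) with $R=2^k$ and the lower bound on $\mu$ give $\int_{A_k}\|h\|^q\le Ck2^{k(p-r)}$. Hence, by Hölder's inequality,

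$$\int_{A_k}\|h\|\,\|x\|^{1-p}dx\le Ck^{1/q}2^{k(2-r)}.$$

These bounds are summable because $r>2$. Together with (4.1) and (4.3), this gives

$$\frac1{s_p}\int_{1\le\|x\|\le R}\|\nabla\log m\|\,\|x\|^{1-p}dx\le q(p-r)\log R+C.$$

The average of $\log m$ over $\|x\|=R$ is therefore at least $-q(p-r)\log R-C$. Jensen's inequality completes the proof. □

For $a>0$, consider the hierarchical prior of Strawderman [19], allowed to be improper, whose marginal is

$$m_a(x)=\int_0^1\lambda^{a/2-1}e^{-\lambda\|x\|^2/2}d\lambda.$$

It is proper if and only if $a>p$. Let $\delta_a$ be its generalized Bayes estimator under (2.1). Put $t=\|x\|$. By (2.5), $t^am_a$ has a positive limit at infinity and $\nabla\log m_a=-\psi(t)x/t^2$, where

$$\psi(t)=a\,\frac{\mathbb P(\chi^2_{a+2}\le t^2)}{\mathbb P(\chi^2_a\le t^2)}=E\big[\chi^2_a\mid\chi^2_a\le t^2\big].$$

Thus $\psi$ increases to $a$ and $\psi(t)\le t^2$. Equation (2.2) gives

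$$\delta_a(x)=\Big(1-\frac{\gamma(t)}t\Big)x,\qquad\text{where }\gamma(t)>0\text{ solves }\ \kappa\gamma^{q-1}+\gamma=\frac{\psi(t)}t. \tag{4.4}$$

In particular $\gamma\le\sqrt a$, so $\delta_a$ has bounded shift.

**Theorem 4.2.** *Under the loss (2.1) with target $X$, and for $a>0$:*

(i) *$\delta_a$ is admissible if and only if $a\ge p-r$;*

(ii) *$\delta_a$ is minimax if and only if $a\le q(p-r)$, and then it dominates $X$.*

*Proof.* (i) The estimator is regular by Proposition 3.1 (b). By (3.5), $w$ is of exact order $t^{2-r}$ at infinity. The two terms of the denominator in (3.6) are then of exact orders

$$t^{1+(p-r-a)}\qquad\text{and}\qquad t^{1+(q-1)(p-r-a)}.$$

The integral diverges if and only if $a\ge p-r$, and Theorem 3.1 (iii) applies.

(ii) Necessity follows from Theorem 4.1 (i) if $p\le r$, and from Proposition 4.1 if $p>r$.

Conversely, let $a\le q(p-r)$ and $h(x)=-\gamma(t)x/t$. The logarithmic derivative of $\kappa\gamma^{q-1}+\gamma$ with respect to $\log\gamma$ lies in $[q-1,1]$. Since $\psi'\ge0$, (4.4) gives $t\gamma'/\gamma\ge-1/(q-1)=1-r$. Hence

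$$\operatorname{div}h=-\frac\gamma t\Big(p-1+\frac{t\gamma'}\gamma\Big)\le-(p-r)\frac\gamma t.$$

Also, since $q<2$,

$$\frac\kappa q\gamma^q+\frac{\gamma^2}2<\frac\gamma q\big(\kappa\gamma^{q-1}+\gamma\big)\le\frac aq\,\frac\gamma t.$$

The function $h$ is the composition of $\nabla\log m_a$, which is Lipschitz by Lemma 2.1, with the 1-Lipschitz inverse of $y\mapsto y+\kappa\|y\|^{q-2}y$. Stein's identity therefore applies, and (2.3) with $\delta=X$ gives

$$\Delta(\theta,h)=E_\theta\Big[\operatorname{div}h+\frac\kappa q\gamma^q+\frac{\gamma^2}2\Big]<0.\qquad\square$$

For every $p>r$, the estimators $\delta_a$ with $p-r\le a\le q(p-r)$ are thus admissible improvements on the MLE.

**Theorem 4.3.** *Under the loss (2.1) with target $X$, a proper Bayes minimax estimator exists if and only if $p>r^2$.*

*Proof.* The inequality $q(p-r)>p$ is equivalent to $p>r^2$. If it holds, $\delta_a$ is proper Bayes and minimax for $p<a\le q(p-r)$.

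Conversely, the marginal $m$ of a proper prior is integrable. If $p\le r$, the only minimax estimator is $X$, whose marginal is constant by (2.2). If $r<p\le r^2$, Proposition 4.1 shows that the marginal of any minimax Bayes estimator satisfies

$$\int m\,dx\ge c_0\int_2^\infty R^{p-1-q(p-r)}dR=\infty.\qquad\square$$

Table 1 lists some values of the two thresholds. They do not depend on $\omega\in(0,1)$.

**Table 1.** Smallest dimensions given by Theorems 4.1 and 4.3

| $q$ | $1.9$ | $5/3$ | $3/2$ | $4/3$ | $1.1$ |
|---|---|---|---|---|---|
| The MLE is inadmissible | 3 | 3 | 4 | 5 | 12 |
| A proper Bayes minimax estimator exists | 5 | 7 | 10 | 17 | 122 |

## 5. Limits of Risks Ratios

For $c>0$, put $\beta=(1+c)^{-1/2}$ and

$$B_q(c)=\frac c{1+c}+\min_{u\ge0}\Big\{\frac\omega{1-\omega}u^q+(u-\beta)^2\Big\}.$$

Since $q>1$, we have $B_q(c)<1$. At $q=2$ the formula gives the limit $(\omega+c)/(1+c)$ of [9]. The lower bound below uses a normal prior, as in Pinsker [15].

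**Theorem 5.1.** *Consider the loss (2.1) with target $X$, and fix $\omega$, $q$ and $c>0$.*

(i) *For all large $p$, the estimator $\delta_{p+1}$ is proper Bayes, admissible and minimax. If $\|\theta\|^2/p\to c$, then*

$$\lim_{p\to\infty}\frac{R_\omega(\delta_{p+1},\theta)}{R_\omega(X,\theta)}=B_q(c).$$

(ii) *For every sequence of estimators $\delta^{(p)}$ there are $\theta^{(p)}$ with $\|\theta^{(p)}\|^2/p\to c$ and*

$$\liminf_{p\to\infty}\frac{R_\omega(\delta^{(p)},\theta^{(p)})}{R_\omega(X,\theta^{(p)})}\ge B_q(c).$$

*Proof.* (i) The first assertion follows from Theorem 4.2. Put $Z=X-\theta$ and $u_p=\gamma(\|X\|)/\sqrt p$. Then

$$\frac{L_\omega(\delta_{p+1},\theta)}{(1-\omega)p}=\frac\omega{1-\omega}u_p^q+\frac{\|Z\|^2}p-2u_p\frac{\langle X,Z\rangle}{\sqrt p\,\|X\|}+u_p^2. \tag{5.1}$$

In probability, $\|X\|^2/p\to1+c$, while $\|Z\|^2/p$, $\langle X,Z\rangle/p$ and $\psi(\|X\|)/p$ all tend to 1. By (4.4), $u_p$ tends in probability to the solution of

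$$\frac{q\omega}{2(1-\omega)}u^{q-1}+u=\beta.$$

This solution is the minimizer in the definition of $B_q(c)$, so (5.1) tends to $B_q(c)$ in probability. Since $u_p\le\sqrt2$, (5.1) is bounded by $C(1+\|Z\|^2/p)$ and is uniformly integrable. Its expectation has the same limit.

(ii) Let $\theta\sim N_p(0,cI_p)$ and $\tau^2=c/(1+c)$. Then $\theta=\tau^2X+\tau N$, where $N\sim N_p(0,I_p)$ is independent of $X$. Put $d=\delta^{(p)}(X)-\tau^2X$. Let $N_1\sim N(0,1)$ be the component of $N$ along $d$, or along a fixed direction if $d=0$. For $0<\varepsilon<1$,

$$\|\delta^{(p)}-\theta\|^2\ge(1-\varepsilon)\|d\|^2+\tau^2\|N\|^2-\tau^2N_1^2/\varepsilon.$$

With $u=\|\delta^{(p)}-X\|/\sqrt p$, the triangle inequality gives $\|d\|^2/p\ge(u-\beta_p)^2$, where

$$\beta_p=\frac{\|X\|}{(1+c)\sqrt p}\to\beta\quad\text{in probability}.$$

The minimum defining $B_q(c)$ is continuous in $\beta$. Hence, with probability tending to 1,

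$$\frac{L_\omega(\delta^{(p)},\theta)}{(1-\omega)p}\ge(1-\varepsilon)B_q(c)-\varepsilon\qquad\text{and}\qquad\Big|\frac{\|\theta\|^2}p-c\Big|\le p^{-1/4}.$$

The loss is nonnegative and $\varepsilon$ is arbitrary. So the supremum of the risks ratio over the shell defined by the second inequality has lower limit at least $B_q(c)$. Choose $\theta^{(p)}$ in this shell accordingly. □

## Conclusion

A goodness-of-fit term of power $1<q<2$, however small its weight, changes the admissibility theory of the normal mean. For estimators and targets with bounded shift, Brown's quadratic energy gives way to the energy (1.1). The criterion is exact for the target and for regular generalized Bayes estimators. For the target $X$, the critical dimensions of Stein and Strawderman become $r$ and $r^2$, and the optimal limit of the risks ratio is attained by admissible minimax estimators. We have not obtained an exact criterion for irregular estimators, for general estimators under unknown variance, or for a non-quadratic precision term. For the last problem, the heuristic method of Brown [5] may be a starting point.

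## 6. Appendix

In Lemmas 6.1–6.3, $\delta$ and $\delta_0$ have bounded shift. The constants do not depend on $x$, $h$, $\xi$ or $\nu$.

**Lemma 6.1.** (a) *For all $x,h,\xi$, we have $\langle h,\xi\rangle\le\frac12D_x(h)+CH(x,\xi)$.*

(b) *There is a measurable $h=h(x,\xi)$, with $\|h\|\le1$, such that $\langle h,\xi\rangle-D_x(h)\ge c_0\min\{H(x,\xi),1\}$.*

*Proof.* The bracket in the definition of $D_x(h)$ lies between two positive multiples of $(\|g\|+\|h\|)^{q-2}\|h\|^2$. To see this, assume by homogeneity that $\|g\|+\|h\|=1$. For $\|h\|\le1/4$ use Taylor's formula, and for $\|h\|\ge1/4$ use strict convexity and compactness. Interpreting $\|h\|^2/0$ as $\infty$, we obtain

$$c_0\min\Big\{\frac{\|h\|^2}w,\|h\|^q\Big\}\le D_x(h)-\frac{\|h\|^2}2\le C\min\Big\{\frac{\|h\|^2}w,\|h\|^q\Big\}. \tag{6.1}$$

Part (a) follows from Young's inequality, applied to whichever term attains the minimum.

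Since $w$ is bounded, the upper bound in (6.1) holds for $D_x(h)$ itself when $\|h\|\le1$. Let $\|\xi\|\le1$ and fix a small $\varepsilon>0$. The choices $h=\varepsilon w\xi$ and $h=\varepsilon\|\xi\|^{r-2}\xi$ make $\langle h,\xi\rangle-D_x(h)$ at least

$$(\varepsilon-C\varepsilon^2)\,w\|\xi\|^2\qquad\text{and}\qquad(\varepsilon-C\varepsilon^q)\|\xi\|^r,$$

respectively. By concavity in $h$, their average satisfies (b). For $\|\xi\|>1$, use the vector $h$ chosen for $\xi/\|\xi\|$. □

The next lemma is Stein's necessary condition [17]. We prove it because our loss depends on the observation.

**Lemma 6.2.** *If $\delta$ is admissible and $\varepsilon>0$, there is a finitely supported prior $\nu$, with $\nu(\{0\})=1$, such that $\int\Delta(\theta,h)\,\nu(d\theta)\ge-\varepsilon$ for every bounded measurable $h$.*

*Proof.* For a finite set $F\subset\mathbb R^p\setminus\{0\}$ and $\eta>0$, consider

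$$\mathcal C(F,\eta)=\big\{h\in L^2(\varphi):\ \Delta(0,h)\le-\varepsilon,\ \ \Delta(\theta,h)\le\eta\text{ for all }\theta\in F\big\}.$$

These sets are convex, bounded, and closed by Fatou's lemma, hence weakly compact. A common element would give an estimator dominating $\delta$. Every finite intersection of these sets contains another one, so some $\mathcal C(F,\eta)$ is empty.

For this $F$, consider the real vectors $(y_\theta)_{\theta\in F\cup\{0\}}$ that satisfy $y_\theta\ge\Delta(\theta,h)$ in all coordinates for some $h$. They form a convex set that is closed under increasing coordinates. It omits the point with $y_0=-\varepsilon$ and $y_\theta=\eta$ on $F$. By separation there are weights $\nu_\theta\ge0$, not all zero, such that

$$\sum_\theta\nu_\theta\,\Delta(\theta,h)\ge-\varepsilon\nu_0+\eta\sum_{\theta\in F}\nu_\theta$$

for every bounded $h$. Taking $h=0$ shows that $\nu_0>0$. Divide by $\nu_0$. □

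**Lemma 6.3.** *For every prior $\nu$,*

$$\|\nabla\log m_\nu(x)\|\le2+C\int_{\|y\|\le1}\|\nabla\log m_\nu(x+y)\|\,dy, \tag{6.2}$$

$$\int H(x,\xi_\nu)\,m_\nu\,dx\le C\int\min\{H(x,\xi_\nu),1\}\,m_\nu\,dx. \tag{6.3}$$

*Proof.* Let $A=\|\nabla\log m_\nu(x)\|$. Consider the $y$ with $1/2\le\|y\|\le1$ and $\langle y,\nabla\log m_\nu(x)\rangle\ge A\|y\|/2$. They form a set of volume at least $c_0$. For these $y$, the convexity of $\log m_\nu+\|\cdot\|^2/2$ gives

$$\|\nabla\log m_\nu(x+y)\|\ge A/2-1,\qquad m_\nu(x+y)\ge e^{A/4-1/2}m_\nu(x).$$

The first inequality proves (6.2).

If $A<2K+4$, then $H(x,\xi_\nu)\le C$, and so $H(x,\xi_\nu)\le C\min\{H(x,\xi_\nu),1\}$.

If $A\ge2K+4$, then $\|\xi_\nu(x+y)\|\ge1$ for the above $y$, and $H(x,\xi_\nu(x))\le CA^r\le Ce^{A/4}$. Hence

$$H(x,\xi_\nu(x))\,m_\nu(x)\le C\int_{\|z-x\|\le1}\min\{H(z,\xi_\nu(z)),1\}\,m_\nu(z)\,dz.$$

Integrating these two bounds in $x$ proves (6.3). □

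**Lemma 6.4.** *Let $p>r$ and $R\ge2$, and let $s_p$ be the area of the unit sphere. There is a finite prior whose marginal $\mu$ satisfies $\mu(x)\ge c_0\|x\|^{r-p}$ for $1\le\|x\|\le R$, and*

$$\int\|\nabla\log\mu\|^r\mu\,dx\le(p-r)^r(s_p\log R+C), \tag{6.4}$$

$$\int_{1\le\|x\|\le R}\mu^{1-q}\|x\|^{(1-p)q}dx\le s_p\log R+C. \tag{6.5}$$

*The constants do not depend on $R$.*

*Proof.* Put $k=p-r$ and $t=\|x\|$. By (2.5),

$$\mu(x):=\frac1{2^{k/2}\Gamma(k/2)}\int_{R^{-2}}^1\lambda^{k/2-1}e^{-\lambda t^2/2}d\lambda=t^{-k}P(t),$$

where $P(t)=\mathbb P(t^2/R^2\le\chi^2_k\le t^2)$. This is the marginal of a finite prior. Formula (2.5) with $k+2$ gives $\|\nabla\mu\|\le kt^{-k-1}$.

For $1\le t\le R$, the interval $[t^2/R^2,t^2]$ contains $[1/2,1]$ or $[1,2]$, so $P(t)\ge c_0$. Also $1-P(t)\le C(e^{-t^2/4}+(t/R)^k)$. It follows that, for every fixed $\alpha>0$,

$$\int_1^RP(t)^{-\alpha}\,\frac{dt}t\le\log R+C.$$

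The integrand of (6.5) equals $t^{-p}P(t)^{1-q}$, which proves (6.5). On $1\le t\le R$, the integrand of (6.4) is at most $k^rt^{-p}P(t)^{1-r}$, which gives its main term.

For $t\le1$ the integrand of (6.4) is bounded. For $t\ge R$, Jensen's inequality in the mixture over $\lambda$, followed by (2.5), bounds it by

$$Ct^{-p}\,\mathbb P(\chi^2_{k+2r}\ge t^2/R^2).$$

Each of these two regions contributes at most a constant. □
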